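# Memory–Budget Trade-offs in MDPs with Knapsack Constraints, with Application to Regret Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies for reinforcement learning with knapsack constraints (RLwK) normally track the remaining budget of all $d$ resources, so they have exponentially many internal states. We determine how much of this memory can be saved by giving the agent $\alpha$ times the budget. On instances of size polynomial in $d$, the factor that a policy with $M$ bits of memory needs in the worst case is

$$\alpha\approx\min\left\{\frac dM,\ \frac{\log^2 d}{\log M}\right\}.$$

This holds up to powers of $\log\log d$ for all $\log^2 d\lesssim M\le d$, and up to constants for $\log^3 d\le M\le d^{c_0/\log\log d}$. Policies that ignore the budget need $\alpha=\Omega(\log^2 d)$. The lower bounds are unconditional and force linear regret even when the model is known. As an application, we give a learning algorithm with $\sqrt T$ regret whose policies use polylogarithmic memory and a polylogarithmic budget factor.

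## 1 Introduction

A reinforcement learning agent often works with limited resources that are restored at the start of each episode. Chen et al. (2021) formalized this as *RL with knapsack constraints* (RLwK). Every action consumes random amounts of $d$ resources, and the episode ends when one of them is overspent.

Their algorithm has regret polynomial in $d$, but its policies are defined on pairs of a state and a remaining budget. There are exponentially many such pairs. They show by a small example that the best action can depend on the budget, suggest that the exponential size is unavoidable, and leave approximation as an open direction.

The difficulty in their example disappears once the budget is multiplied by a small constant. One might hope that this is typical, so that some extra budget lets a short summary of the past replace the budget vector. In this work we show that this hope fails, and we find the exchange rate between memory and budget. For instances of size polynomial in $d$, it has three regimes.

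| Budget factor $\alpha$ | Bits of memory needed in the worst case |
|---|---|
| $17\le\alpha\le c_0\log d/\log\log d$ | $d/\alpha$, up to a factor $O(\log\log d)$ |
| $\log d\,\log\log d\le\alpha\le\log^2 d/\log\log d$ | $d^{\Theta(\log d/\alpha)}$ |
| $\alpha\ge C_0\log^2 d$ | $O(\log^2 d)$ |

We make three contributions.

1. We prove two lower bounds for arbitrary summaries of the past. One shows that $2^{\Omega(d)}$ augmented states remain necessary for every constant $\alpha$. The other shows that $M$ bits force $\alpha=\Omega(\log^2 d/\log(M+2))$ for $0\le M\le d^{c_0/\log\log d}$.
2. We construct matching policies. The main one stores no budget information and remembers only a few past states.
3. We show that this policy can be learned online, with regret that depends on $d$ only logarithmically.

## 2 Preliminaries

An RLwK instance has $S$ states, $A$ actions, a horizon $H$, a fixed initial state and $d$ resources. Taking action $a_h$ in state $s_h$ produces a reward $r_h\in[0,1]$, a cost $\boldsymbol c_h\in\mathbb R_{\ge0}^d$ and a next state $s_{h+1}$. All three are observed, and their joint law depends only on $(s_h,a_h)$.

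We scale every budget to $1$ and call $\boldsymbol C_h=\sum_{t\le h}\boldsymbol c_t$ the *load*. With budget factor $\alpha\ge1$, the episode ends once a coordinate of the load exceeds $\alpha$. The value of a policy and the benchmark are

$$V^\pi(\alpha)=\mathbb E^\pi\sum_{h=1}^H r_h\,\mathbb 1\big[\|\boldsymbol C_{h-1}\|_\infty\le\alpha\big],\qquad V^*=\sup_\pi V^\pi(1),$$

where the supremum is over all history-dependent policies.

Logarithms are natural unless a base is shown. We write $c_0$ and $C_0$ for sufficiently small and sufficiently large absolute constants.

### 2.1 Policies with Bounded Memory

**Definition 1** ($M$-bit policy). An $M$-bit policy has a register $z_h\in\{0,1\}^M$. It computes $a_h$ from $(h,s_h,z_h)$, and $z_{h+1}$ from $(h,z_h,s_h,a_h,r_h,\boldsymbol c_h,s_{h+1})$. Both maps may depend arbitrarily on the instance and on a random seed drawn before the episode. The seed and the clock do not count as memory.

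Equivalently, the policy is Markov on an augmented space of $S\cdot2^M$ states. State-to-action policies have $M=0$. The policies of Chen et al. (2021) have $M\approx d\log_2(Bm+1)$, where $B$ is the budget before scaling and $1/m$ is the unit of cost.

**Definition 2** (Required budget factor). Let $\alpha^*(d,M)$ be the infimum of all $\alpha\ge1$ such that every instance with $d$ resources and $S,H\le d^3$ has an $M$-bit policy with $V^\pi(\alpha)\ge V^*-H/d$.

Our bounds change only by constants if $d^3$ is replaced by a larger fixed power of $d$, or $1/d$ by any tolerance between $d^{-O(1)}$ and $1/4$.

## 3 Related Work

**Constrained RL.** Constraints in expectation can be handled by Markov policies and linear programming (Altman, 1999; Efroni et al., 2020). For constraints on each trajectory, Chen et al. (2021) and McMahan and Zhu (2024) show that Markov policies can be suboptimal at the original budget. The approximation schemes of McMahan and Zhu (2024) and McMahan (2025) round a budget vector and remain exponential in $d$.

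**Memory lower bounds.** Games with multi-dimensional objectives can require exponential memory (Chatterjee et al., 2014; Chatterjee and Doyen, 2016). Those proofs make one player repeat the other's bits, and we use the same basic gadget. For balls into $d$ bins with two choices and $M$ bits, Alon et al. (2010) prove a maximum load of $\Omega(\log(d/M)/\log\log(d/M))$; see also Benjamini and Makarychev (2012). This is the closest memory–load trade-off we know of. It gives only $M\ge d/\alpha^{O(\alpha)}$, and it stops at $\alpha\approx\log d/\log\log d$. Theorem 3 improves the first bound to $\Omega(d/\alpha)$, and Theorem 2 goes beyond the second.

**Shortest paths with vector costs.** Deterministic RLwK is related to the $\ell_\infty$-shortest path problem. Memory plays no role there, because a path is a Markov policy, and the question is computational. Li et al. (2024) and Makarychev et al. (2024) obtain polylogarithmic approximations by constraining conditional costs along a recursive decomposition of the path. We borrow this idea. Their rounding first samples vertices that lie in the future, which an agent in a stochastic MDP cannot do.

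Recursive substitution of gadgets was used for hardness by Kasperski and Zieliński (2009) and Carlson et al. (2026). The latter obtain load $\Omega(D^2)$ from $D$ levels of recursion when almost all local tests fail. We need the larger load $\Omega(D\log d)$, and we must derive it when only a constant fraction of the tests fail on average. Lemma C.2 provides this.

## 4 Main Results

We first construct policies with small memory, and then show that they are close to the best possible. Proofs are in the appendices.

### 4.1 Decomposing the Horizon

It is convenient to remove the termination rule. The *auxiliary MDP* has no budget. It has an extra absorbing state $\dagger$ and an extra action *quit* that leads there, both without reward or cost. An outcome with $\|\boldsymbol c\|_\infty>1$ keeps its reward, but its cost is replaced by $0$ and its next state by $\dagger$. All auxiliary costs thus lie in $[0,1]^d$. Let $W(\pi)$ be the expected total reward in this MDP, and call $\pi$ *safe* if $\|\boldsymbol C_H\|_\infty\le2$ almost surely.

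Any policy $\pi$ becomes safe if it quits once the load exceeds $1$, and it then earns $V^\pi(1)$. Conversely, an auxiliary policy can be run in the original instance with one extra bit that records whether $\dagger$ has been reached. Hence

$$\sup_{\pi\text{ safe}}W(\pi)\ge V^*,\qquad V^\pi(\alpha)\ge W(\pi)-H\,\mathbb P^\pi\big(\|\boldsymbol C_H\|_\infty>\alpha\big),\tag{1}$$

where the probability refers to the auxiliary MDP.

Our main policy remembers the state $s_t$ during a time interval $[t,e(t))$. We use the binomial schedule known from Bentley and Saxe (1980) and Griewank (1992).

**Lemma 4.1.** If $\binom{p+\ell}{p}>H$, there are times $t<e(t)\le H+1$, for $t\in[H]$, such that:

(a) each set $\mathcal T_h=\{t:t\le h<e(t)\}$ has at most $p$ elements;

(b) $t'\le t<e(t')$ implies $e(t)\le e(t')$;

(c) from any $t$, at most $\ell$ applications of $e$ lead to $H+1$.

Call $\sigma_h=(s_t)_{t\in\mathcal T_h}$ the *stack*. It contains $s_h$, and $\sigma_{h+1}$ is a function of $(\sigma_h,s_{h+1})$. By (b), $\sigma_t$ is part of $\sigma_h$ whenever $t\le h<e(t)$.

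### 4.2 Algorithm and Upper Bounds

Let $\bar c_i(s,a)$ be the mean auxiliary cost of resource $i$. The *checkpoint policy* is obtained by maximizing $W$ over occupancy measures $\mu_h(\sigma,a)=\mathbb P(\sigma_h=\sigma,a_h=a)$, subject to

$$\mathbb E\Big[\mathbb 1[\sigma_t=\sigma]\sum_{h=t}^{e(t)-1}\bar c_i(s_h,a_h)\Big]\le2\,\mathbb P(\sigma_t=\sigma)\qquad\text{for all }t,\sigma,i.\tag{2}$$

These constraints are linear in $\mu$, because $\sigma_t$ is part of each $\sigma_h$ in the sum. The policy plays $a$ with probability proportional to $\mu_h(\sigma_h,a)$.

**Theorem 1.** Fix any instance and any $\epsilon\in(0,1/2]$.

(i) If $\binom{p+\ell}{p}>H$, the checkpoint policy uses at most $p\lceil\log_2(S+1)\rceil+1$ bits and satisfies $V^\pi(\alpha)\ge V^*-\epsilon H$ for $\alpha=(4\ell+1)\lceil\log_2(d/\epsilon)\rceil$.

(ii) For every $g\in[d]$, some policy with $O\big((d/g)\log\log(4d/\epsilon)\big)$ bits satisfies $V^\pi(17g)\ge V^*-\epsilon H$.

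Part (ii) is the natural baseline. It merges the resources into groups of size $g$ and keeps one approximate counter per group.

### 4.3 Lower Bounds

Call an instance *simple* if it has two actions, deterministic costs in $\{0,1\}^d$, $S,H\le d^3$ and $V^*=H/2$. Simple instances satisfy the assumptions of Chen et al. (2021) with $B=m=1$.

**Theorem 2.** Let $d$ be sufficiently large and $0\le M\le d^{c_0/\log\log d}$. There is a simple instance on which every $M$-bit policy satisfies

$$V^\pi(\alpha)\le e^{-\sqrt d/8}\,V^*\qquad\text{for }\ \alpha=\frac{c_0\log^2d}{\log(M+2)}.$$

The instance asks the agent to repeat $\Theta(M+1)$ random bits, and nests this task to depth $D\approx\log d/\log(M+2)$. A correct answer passes a resource on to exactly one subtask. A wrong answer passes it on to two subtasks or to none. The load of a random resource therefore behaves like a critical branching process with tail $e^{-O(\alpha/D)}$, and the largest load is of order $D\log d$. The difficulty is that the policy influences where its mistakes fall. We handle this with a concave potential that credits every mistake, wherever it occurs.

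**Theorem 3.** For sufficiently large $d$ there is a simple instance with the following property. If $1\le\alpha\le c_0\log d/\log\log d$ and $M\le c_0d/\alpha$, then every $M$-bit policy satisfies $V^\pi(\alpha)\le e^{-\sqrt d/8}\,V^*$.

Merging resources is thus nearly optimal until $\alpha$ is almost $\log d$. In particular, any method that plans on an explicit augmented state space needs $2^{\Omega(d)}$ states for every constant $\alpha$.

The proof also applies to two-choice allocation with a sequentially updated register (Lemma D.1). There it gives maximum load $\Omega(\min\{d/M,\log d/\log\log d\})$. At $M=d/\log d$ this is $\Omega(\log d/\log\log d)$, whereas the bound of Alon et al. (2010) is $o(\log\log d)$.

### 4.4 The Trade-off

**Corollary 1.** Let $d$ be sufficiently large and $F=\min\{d/M,\ \log^2d/\log M\}$. For all $C_0\log^2d\le M\le d$,

$$\Omega\big(F/(\log\log d)^2\big)\le\alpha^*(d,M)\le O(F\log\log d).$$

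For $\log^3d\le M\le d^{c_0/\log\log d}$, we have $\alpha^*(d,M)=\Theta(\log^2d/\log M)$.

## 5 Regret Minimization with Small Policies

Consider a learner that has budget factor $\alpha$ and deploys a policy $\pi_k$ in episode $k$. With $T=KH$, its regret is

$$\mathrm{Reg}_\alpha(K)=\sum_{k=1}^K\big[V^*-V^{\pi_k}(\alpha)\big].$$

We restrict only the deployed policies. The learner's storage and computation between episodes are unlimited.

Under the conditions of Theorem 2 or Theorem 3, every learner that deploys $M$-bit policies has $\mathrm{Reg}_\alpha(K)\ge T/3$ on the corresponding instance, for all $K$. In the other direction, the checkpoint policy can be learned.

**Theorem 4.** Let $\binom{p+\ell}{p}>H$, $\epsilon\in(0,1/2]$ and $\alpha=(4\ell+5)\lceil\log_2(d/\epsilon)\rceil$. There is a learner that deploys policies of the size given in Theorem 1(i), solves one linear program per episode, and satisfies

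$$\mathbb E\,\mathrm{Reg}_\alpha(K)\le\epsilon T+O\Big(HS\sqrt{AT\log(2SAdT)}+H^2SA\Big).$$

Taking $\epsilon=1/K$ removes the linear term and gives $\alpha=O(\ell\log(dK))$. When $S$, $H$ and $K$ are polynomial in $d$, this matches Theorem 2 up to a constant throughout the second range of Corollary 1. The learner needs only the means of the costs, so they may be continuous and correlated. We have not optimized the dependence of the regret on $S$ and $H$.

## 6 Conclusion

The exponentially large augmented state space of RLwK cannot be avoided by a constant increase in budget, or even by an increase of order $o(\log d/\log\log d)$. Slightly above $\log d$, the required memory falls as $d^{\Theta(\log d/\alpha)}$, and it becomes polylogarithmic near $\log^2d$.

Two questions remain. For $M\ll\log^2d$, and in particular for state-to-action policies, we have no upper bound matching Theorem 2. For $M>d^{c_0/\log\log d}$, our bounds differ by powers of $\log\log d$.

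## A Notations and Conventions

We write $\mathcal F_t$ for the history up to and including $s_t$. Appendices B and F work in the auxiliary MDP.

In Appendices C and D we assume that the policy is deterministic. This loses nothing, because its value is an average over the seed. Both hard instances reach an absorbing goal state after exactly $H/2$ steps. The goal has no cost and pays $1$ per step, and there are no other rewards. So $V^\pi(\alpha)$ equals $H/2$ times the probability that no load exceeds $\alpha$.

## B Proof of Theorem 1

### B.1 The Schedule and a Tail Bound

*Proof of Lemma 4.1.* We prove the claim for every interval of length less than $\binom{p+\ell}{p}$, with the point just after the interval in the role of $H+1$. We use induction on $p+\ell$. The empty interval is trivial, which covers $p=0$ and $\ell=0$.

By Pascal's rule, a nonempty interval splits into a left part of length less than $\binom{p+\ell-1}{p}$, a point $t$, and a right part of length less than $\binom{p+\ell-1}{p-1}$. Schedule the left part with parameters $(p,\ell-1)$ and the right part with $(p-1,\ell)$. Let $e(t)$ be the point just after the whole interval. Times in the left part need one more application of $e$, and times in the right part store one more state. The intervals remain nested. ∎

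The next lemma is a discrete form of the lemma of Khas'minskii (1959).

**Lemma B.1.** Let $X_h\in[0,1]$ be $\mathcal F_{h+1}$-measurable, and suppose that $\mathbb E[\sum_{h\ge t}X_h\mid\mathcal F_t]\le w$ for all $t$. Then $\mathbb P(\sum_hX_h>j(2w+1))\le2^{-j}$ for all integers $j\ge1$.

*Proof.* The case $j=1$ is Markov's inequality. Let $\tau$ be the first $t$ with $\sum_{h<t}X_h>j(2w+1)$. This is a stopping time, and the overshoot is at most $1$. The total can exceed $(j+1)(2w+1)$ only if $\tau$ is finite and $\sum_{h\ge\tau}X_h>2w$. Given $\mathcal F_\tau$, the latter has probability at most $1/2$. ∎

### B.2 Proof of Part (i)

The stack is the state of a finite MDP. We use two standard facts about finite MDPs (Altman, 1999). The occupancy measure of every history-dependent policy satisfies the linear flow equations. Conversely, every nonnegative solution $\mu$ is the occupancy measure of the Markov policy $\pi_h(a\mid\sigma)\propto\mu_h(\sigma,a)$.

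Every safe policy satisfies (2). By (1), the checkpoint policy therefore has $W(\pi)\ge V^*$.

Under this policy, the future given $\mathcal F_t$ depends only on $\sigma_t$. So (2) says that $\mathbb E[\sum_{h=t}^{e(t)-1}c_{h,i}\mid\mathcal F_t]\le2$ almost surely. By Lemma 4.1(c), the times $t,\dots,H$ split into at most $\ell$ such intervals. The tower rule gives $\mathbb E[\sum_{h\ge t}c_{h,i}\mid\mathcal F_t]\le2\ell$.

Lemma B.1 and a union bound over $i$ yield $\mathbb P(\|\boldsymbol C_H\|_\infty>\alpha)\le\epsilon$. Now apply (1). ∎

### B.3 Proof of Part (ii)

Split the resources into $\lceil d/g\rceil$ groups of size at most $g$, and put $L=\lceil\log(2d/\epsilon)\rceil$. For a given group, let $y_h$ be $L/(2g)$ times its total cost at step $h$. Round $y_h$ at random to a neighbouring integer $\xi_h$ with mean $y_h$, and add $\xi_h$ to the group's counter. Since $\xi_h$ is an integer plus a Bernoulli variable,

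$$\mathbb E[e^{\xi_h}\mid y_h]\le e^{2y_h},\qquad \mathbb E[e^{-\xi_h}\mid y_h]\le e^{-y_h/2}.$$

So $\exp(\sum\xi_h-2\sum y_h)$ and $\exp(\sum y_h/2-\sum\xi_h)$ are supermartingales under any policy.

Consider the finite MDP on states and counters in which the agent must quit once a counter exceeds $3L$. Let $\pi$ be an optimal Markov policy for it. This policy uses $O((d/g)\log(L+1))$ bits.

A safe policy has $\sum_hy_h\le L$ for each group. By the first supermartingale, it overflows some counter with probability at most $de^{-L}\le\epsilon/2$. Hence $W(\pi)\ge V^*-\epsilon H/2$.

Apply the maximal inequality to the second supermartingale under $\pi$. With probability at least $1-\epsilon/2$, every group has $\sum y_h\le8L$ for as long as its counter is at most $3L$. Every load is then at most $16g$ before the last step taken, and at most $17g$ after it. Now apply (1). ∎

## C Proof of Theorem 2

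### C.1 The Construction

Put $b=8(M+1)$. We define *blocks* recursively.

A block of height $0$ is a single state, called a *leaf*, which is left after one step. A block $v$ of positive height consists of $2b$ *slots*, traversed in order. Slot $j$ has a switch state and two disjoint blocks $v(j,0)$ and $v(j,1)$ of height one less. From the switch state the agent enters $v(j,x_j)$, and on leaving it moves to the next slot. For $j\le b$, the bit $x_j$ is a fair coin tossed by the environment. For $j>b$, it is the agent's action.

Fix a *root* block of height $D$ and put $n=(6b)^D$. By induction, the root contains at most $n$ states and at most $n$ blocks, itself included. All paths through it have the same length, and each state can be visited at only one time step. There are at most $2^n$ paths.

For each block $v$ we define a random set $P_v$ of leaves. If $v$ is a leaf, then $P_v=\{v\}$. Otherwise choose $j\in[b]$ and $\beta\in\{0,1\}$ uniformly, and set

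$$P_v=P_{v(j,\beta)}\cup P_{v(b+j,1-\beta)},$$

with the two parts drawn independently. Each resource will be given a fixed realization of some $P_v$. Every leaf in that set costs one unit of the resource, and there are no other costs.

The *copying policy* plays $x_{b+j}=x_j$ in every block. When it visits $v$, it enters exactly one of $v(j,\beta)$ and $v(b+j,1-\beta)$. By induction it visits at most one leaf of any realization of $P_v$, so its loads never exceed $1$.

Now fix a path. For a visited block $v$, write $v_j=v(j,x_j)$ for its visited children and $\delta_j=\mathbb 1[x_j\ne x_{b+j}]$. Define the *error* by $\Delta_v=0$ at leaves and

$$\Delta_v=\frac1b\sum_{j=1}^b\Big(\delta_j+\frac{\Delta_{v_j}+\Delta_{v_{b+j}}}2\Big).$$

Then $0\le\Delta_{\rm root}\le D$. Call the path *bad* if $\Delta_{\rm root}\ge D/8$.

### C.2 Small Memory Produces Bad Paths

**Lemma C.1.** Whatever its register holds on entering the root, an $M$-bit policy follows a bad path with probability at least $1/7$.

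*Proof.* Each switch state is visited at most once, so we may toss all coins in advance. Condition on the history up to the entry into a block $v$, and on all coins inside its slots $b+1,\dots,2b$. The bits $x_1,\dots,x_b$ of $v$ are still uniform.

At the start of slot $b+1$, the state and the time are fixed. So $(x_{b+1},\dots,x_{2b})$ is determined by the register at that moment. It therefore belongs to a fixed list of at most $2^M$ strings $y$. The sub-Gaussian maximal inequality gives

$$\mathbb E\sum_{j=1}^b(1-2\delta_j)\le\mathbb E\max_y\sum_{j=1}^b(-1)^{x_j+y_j}\le\sqrt{2bM}\le\frac b2 .$$

Hence $\frac1b\sum_j\delta_j$ has conditional mean at least $1/4$. Induction on the height gives $\mathbb E\Delta_{\rm root}\ge D/4$. Since $\Delta_{\rm root}\le D$, the claim follows. ∎

### C.3 Bad Paths Have Heavy Tails

For a fixed path and a visited block $v$, let $Z_v$ be the number of leaves of $P_v$ on the path. The only randomness is in $P_v$. Given the choice of $j$, the variable $Z_v$ is built as follows.

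- If $\delta_j=0$, it equals $Z_{v_j}$ or $Z_{v_{b+j}}$, each with probability $1/2$.
- If $\delta_j=1$, it equals the independent sum $Z_{v_j}+Z_{v_{b+j}}$ or $0$, each with probability $1/2$.

**Lemma C.2.** Let $D\ge128$ and $1\le\alpha\le e^{D/64}$. Every bad path visits a block $v$ with

$$\mathbb P(Z_v>\alpha)\ge D^{-2}e^{-256\alpha/D}.$$

*Proof.* Put $\lambda=128/D\le1$ and $\eta=D^{-2}$. Suppose, for a contradiction, that $\mathbb P(Z_v>\alpha)<\eta e^{-2\lambda\alpha}$ for every visited $v$. Define

$$L_v=\log\mathbb E\,e^{\lambda\min(Z_v,\alpha)}\le\lambda\alpha .$$

At a leaf, $L_v=\lambda$.

*Step 1: a recursion for $L_v$.* Build $\tilde Z_v$ by the two rules above, but from the truncated variables $\min(Z_u,\alpha)$ of the children $u$. Then $\tilde Z_v\le2\alpha$, and $\tilde Z_v=Z_v$ whenever $Z_v\le\alpha$. Therefore

$$\mathbb Ee^{\lambda\tilde Z_v}\le e^{L_v}+\eta\le e^{L_v+\eta}.$$

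Put $y_j=(L_{v_j}+L_{v_{b+j}})/2$. Given $j$, the mean of $e^{\lambda\tilde Z_v}$ is at least $e^{y_j}$ if $\delta_j=0$, by the AM–GM inequality. If $\delta_j=1$, it equals $(1+e^{2y_j})/2=e^{y_j}\cosh y_j$. Jensen's inequality now gives

$$L_v+\eta\ge\frac1b\sum_{j=1}^b\big(y_j+\delta_j\log\cosh y_j\big).\tag{3}$$

In particular, $L_v\ge\lambda-D\eta\ge\lambda/2$ for all visited $v$, by induction on the height.

*Step 2: a potential that makes the recursion linear.* The function $\Phi(y)=\log y-1/y$ is increasing and concave on $(0,\infty)$. We claim that

$$\Phi(y+\log\cosh y)\ge\Phi(y)+\tfrac14\qquad\text{for all }y>0.\tag{4}$$

For $y\le1$ we have $\log\cosh y\ge y^2/2-y^4/12\ge y^2/3$, so the term $-1/y$ increases by at least $1/(3+y)\ge1/4$. For $y\ge1$, convexity gives $\log\cosh y\ge y\log\cosh1\ge y/3$, so the term $\log y$ increases by at least $\log(4/3)>1/4$. This proves (4).

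On $[\lambda/2,\infty)$ we have $\Phi'\le6/\lambda^2$. Combining this with (3), concavity and (4),

$$\Phi(L_v)+\frac{6\eta}{\lambda^2}\ \ge\ \Phi(L_v+\eta)\ \ge\ \frac1b\sum_j\Big(\Phi(y_j)+\frac{\delta_j}4\Big)\ \ge\ \frac1b\sum_j\Big(\frac{\Phi(L_{v_j})+\Phi(L_{v_{b+j}})}2+\frac{\delta_j}4\Big).$$

*Step 3: unrolling.* The right-hand side has the form of the recursion for $\Delta_v/4$. Since $6\eta/\lambda^2\le1/128$,

$$\Phi(L_{\rm root})\ge\Phi(\lambda)+\frac{\Delta_{\rm root}}4-\frac D{128}\ge\log\lambda-\frac D{128}+\frac D{32}-\frac D{128}=\log\lambda+\frac D{64}.$$

But $\Phi(L_{\rm root})<\log(\lambda\alpha)$. Hence $\alpha>e^{D/64}$, a contradiction. ∎

### C.4 Proof of Theorem 2

Choose

$$D=\Big\lfloor\frac{\log d}{8\log(6b)}\Big\rfloor,\qquad\alpha_1=\frac{D\log d}{2048}.$$

Then $n\le d^{1/8}$ and $D\le\log d$. For small $c_0$ and large $d$, the assumption on $M$ gives $D\ge128\log\log d$. So $1\le\alpha_1\le\log^2d\le e^{D/64}$, and Lemma C.2 applies with $e^{-256\alpha_1/D}=d^{-1/8}$. Also $\alpha_1\ge c_0\log^2d/\log(M+2)$, so it suffices to bound $V^\pi(\alpha_1)$.

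Create $d_1=\lfloor\sqrt d\rfloor$ resources independently. For each one, pick a block $v$ uniformly among all blocks of the root and draw $P_v$. By Lemma C.2, a fixed bad path gives such a resource a load above $\alpha_1$ with probability at least

$$n^{-1}D^{-2}d^{-1/8}\ge d^{-1/4}/\log^2d .$$

The probability that the path overloads none of the resources is at most $\exp(-d_1d^{-1/4}/\log^2d)$, which is below $2^{-n}$ for large $d$. There are at most $2^n$ paths. So we can fix the resources in such a way that every bad path has some load above $\alpha_1$.

Finally, place $d_1$ copies of the root in series, with disjoint sets of resources, followed by the goal. This uses at most $d$ resources and has $S,H\le d$. The copying policy shows that $V^*=H/2$.

Apply Lemma C.1 to each copy, conditionally on the past. An $M$-bit policy avoids bad paths in all copies with probability at most $(6/7)^{d_1}\le e^{-\sqrt d/8}$. ∎

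## D Proof of Theorem 3

### D.1 The Construction

We may assume that $d$ is even, by leaving one resource unused. There are $d/2$ rounds, followed by the goal. In each round the agent offers $d/2$ resources, and one unit of a uniformly random offered resource is charged.

To implement a round with two actions, scan $i=1,\dots,d$. The state records the round, the index $i$, and the number $j$ of offers still to be made, initially $d/2$.

- The action *offer* stops the scan with probability $1/j$, and otherwise moves to $(i+1,j-1)$.
- The action *skip* moves to $(i+1,j)$, except that it acts as *offer* when $d-i+1=j$.

A scan that stops at $i$ moves to a state that costs one unit of resource $i$. Idle states then pad the round to $d+1$ steps. This gives $S\le d^3$ and $H=d(d+1)$.

An agent that always offers the first $d/2$ unused resources never has a load above $1$. Hence $V^*=H/2$.

Each round starts in a fixed state at a fixed time. So for an $M$-bit policy, the register at the start of the round determines the offered set, and each member of that set is charged with probability $2/d$. Theorem 3 now follows from the next lemma.

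### D.2 Spread Draws Produce a Large Load

**Lemma D.1.** Consider random draws $I_1,\dots,I_{d/2}\in[d]$ and registers $z_0,\dots,z_{d/2}\in\{0,1\}^M$, with $z_0$ fixed. Suppose that the law of $(I_t,z_t)$ given the past depends only on $(t,z_{t-1})$, and gives each value of $I_t$ probability at most $2/d$. Let $d$ be sufficiently large, $1\le\alpha\le c_0\log d/\log\log d$ and $M\le c_0d/\alpha$. Then, with probability at least $1-e^{-\sqrt d}$, some element is drawn more than $\alpha$ times.

The proof combines the rectangle property used for multi-party disjointness (see, e.g., Kamath et al., 2021) with conditioning on one coordinate at a time, as in Raz (1998).

*Proof.* Put $q=\lfloor\alpha\rfloor+1\ge2$. Consider $J=32q$ consecutive *phases* of $n=\lfloor d/(2J)\rfloor\le d/128$ draws each. Let $Y_t$ be the set drawn in phase $t$, and let $w_t$ be the register at its end, with $w_0=z_0$. Put $\rho=n/(8d)$ and $u=\lfloor n/64\rfloor$. For small $c_0$ and large $d$, we have $M\le n/64$ and $\rho\ge1/(1024q)$.

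*Step 1: a phase stays spread under conditioning.* Start a phase $t$ from a given register, and let $E$ be an event of that phase with probability greater than $2e^{-n/8}$. We claim that

$$U=\{i:\mathbb P(i\in Y_t\mid E)\ge\rho\}$$

has more than $d/8$ elements.

We have $\mathbb E[\,|Y_t\setminus U|\mid E]\le\rho d=n/8$. By Markov's inequality, $\mathbb P(|Y_t\setminus U|\le n/4)\ge\mathbb P(E)/2>e^{-n/8}$.

Suppose that $|U|\le d/8$. Then each draw lies outside $U$ and is new to the phase with conditional probability at least $1-2(d/8+n)/d\ge1/2$. Comparison with a binomial variable and Hoeffding's inequality give $\mathbb P(|Y_t\setminus U|\le n/4)\le e^{-n/8}$, a contradiction.

*Step 2: inspecting elements.* Reveal $w_1,\dots,w_J$. Then *inspect* $u$ distinct elements one at a time, where inspecting $i$ reveals the $J$ bits $\mathbb 1[i\in Y_t]$. Each element is chosen as a function of what has been revealed, by the rule in Step 3.

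Call a possible outcome of the information revealed so far a *cell*. At each stage there are at most $2^{J(M+u)}$ cells. A cell has the form $\bigcap_tE_t$, where $E_t$ prescribes $w_t$ and the inspected bits of $Y_t$. By the Markov assumption, its probability is $\prod_tp_t$ with $p_t=\mathbb P(E_t\mid w_{t-1})$. Given the cell, the sets $Y_t$ are independent, with laws $\mathbb P(\cdot\mid w_{t-1},E_t)$.

Call a cell *light* if its probability is below $2^{-2J(M+u)}$. The probability that some inspection starts from a light cell is at most $u\,2^{-J(M+u)}$.

*Step 3: choosing the next element.* In a light cell, choose arbitrarily. In any other cell, at least $J/2$ phases satisfy

$$p_t\ge2^{-4(M+u)}\ge2^{-n/8}>2e^{-n/8}.$$

Step 1 gives each of these phases a set $U_t$ with at least $d/8-u\ge d/16$ uninspected elements. By averaging, some uninspected element lies in at least $J/32=q$ of these sets. Inspect it. By independence, with conditional probability at least $\rho^q$ it is found in at least $q>\alpha$ of the sets $Y_t$.

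It follows that the probability that no element is drawn more than $\alpha$ times is at most

$$(1-\rho^q)^u+u\,2^{-Ju}.$$

For small $c_0$ and large $d$, we have $\rho^q\ge(1024q)^{-q}\ge d^{-1/4}$ and $u\ge d/\log d$. The bound is then at most $e^{-\sqrt d}$. ∎

In two-choice allocation, each bin is offered with probability at most $2/d$. So the lemma also applies to the first $d/2$ balls of that process.

## E Proof of Corollary 1

**Lower bounds.** For $M\le d^{c_0/\log\log d}$, apply Theorem 2. For larger $M$ we have $\log^2d/\log M=O(\log d\,\log\log d)$. Theorem 3 and the trivial bound $\alpha^*\ge1$ then give

$$\alpha^*=\Omega\big(\min\{d/M,\ \log d/\log\log d\}\big)=\Omega\big(F/(\log\log d)^2\big).$$

**Upper bounds.** Take $\epsilon=1/d$. Theorem 1(ii) gives $\alpha^*=O((d/M)\log\log d)$.

For Theorem 1(i), put $\ell_0=\lceil\log_2(d^3+1)\rceil$ and $p=\lfloor(M-1)/\ell_0\rfloor$, and use $\binom{p+\ell}{p}\ge(1+p/\ell)^\ell$.

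If $M\ge C_0\log^2d$, then $p\ge\ell_0$, so $\ell=\ell_0$ is admissible. This gives $\alpha^*=O(\log^2d)$, which is $O(F\log\log d)$ when $M\le\log^3d$.

If $\log^3d\le M\le d$, then $p/\ell_0\ge M^{1/4}$. So $\ell=\lceil4\log(d^3+1)/\log M\rceil\le\ell_0$ is admissible, and $\alpha^*=O(\log^2d/\log M)$. ∎

## F Proof of Theorem 4

### F.1 Algorithm and Optimism

Before each episode, let $N(s,a)$ be the number of observations of $(s,a)$. Let $\hat r$, $\hat c_i$ and $\hat P$ be the empirical mean reward, mean costs and transition law in the auxiliary MDP. Put $\iota=\log(2SAdT)$ and

$$\beta(s,a)=\min\big\{1,\ C_0\sqrt{S\iota/N(s,a)}\big\},$$

with $\beta=1$ if $N=0$. The outcomes of *quit* and of $\dagger$ are known, and there we set $\beta=0$.

Apply Hoeffding's inequality with a union bound over pairs, sample sizes, resources and sets of states. With probability at least $1-1/T$, all estimates are within $\beta$ of the truth in every episode, where transition laws are compared in total variation. The complementary event contributes at most $1$ to the expected regret.

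The learner solves the program of Section 4.2 with three changes:

- the rewards are $\tilde r=\min\{1,\hat r+\beta\}$;
- the costs are $\tilde c_i=\max\{0,\hat c_i-\beta\}$;
- for each $(h,\sigma,a)$, it may choose any transition law $\tilde P$ within total variation $\beta$ of $\hat P$.

As in Efroni et al. (2020), this is a linear program in the variables $\mu_h(\sigma,a,s')$. The learner deploys the resulting stack policy $\pi$. When the estimates are accurate, every safe policy is feasible together with the true transitions, so the optimum is at least $V^*$.

### F.2 Regret of One Episode

Assume that the estimates are accurate. Define a *shadow* run of $\pi$ that has transition law $\tilde P$, the true cost laws, and no termination. At each step, draw a true outcome, and then draw the shadow's next state by a maximal coupling with the true next state. The real and shadow runs agree until they *split*, which happens when their next states differ or the real load exceeds $\alpha$.

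Let $G$ be the sum of $\beta(s_h,a_h)$ over the steps actually executed. A split through different next states has probability at most $2\,\mathbb EG$.

In the shadow run, put $X_{h,i}=c_{h,i}\,\mathbb 1[\sum_{t\le h}\beta(s_t,a_t)\le1]$. Since $\bar c_i\le\tilde c_i+2\beta$, the argument of Appendix B.2 gives

$$\mathbb E\Big[\sum_{h\ge t}X_{h,i}\ \Big|\ \mathcal F_t\Big]\le2\ell+2.$$

By Lemma B.1, the event $\max_i\sum_hX_{h,i}>\alpha$ has probability at most $\epsilon$. A split through termination requires either this event or $G>1$. So the total probability of a split is at most $3\,\mathbb EG+\epsilon$.

The optimum of the program is the shadow's expected sum of $\tilde r$. Also, $\tilde r$ is at most $1$ and exceeds the true mean reward by at most $2\beta$. Therefore

$$V^*\le V^\pi(\alpha)+2\,\mathbb EG+H(3\,\mathbb EG+\epsilon)\le V^\pi(\alpha)+5H\,\mathbb EG+\epsilon H.\tag{5}$$

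### F.3 Summing over Episodes

A pair $(s,a)$ is visited at most $2H$ times in episodes that start with $N(s,a)<H$. In any later episode, its $j$-th visit overall has $N(s,a)\ge j/2$. Let $N_K$ denote the final counts. By the Cauchy–Schwarz inequality,

$$\sum_{k=1}^KG_k\le2HSA+\sum_{s,a}\sum_{j=1}^{N_K(s,a)}C_0\sqrt{2S\iota/j}=O\big(HSA+S\sqrt{AT\iota}\big).$$

Summing (5) over the episodes proves the theorem. ∎
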